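# Minimax Regret of Contextual Cascading Bandits in the Cascade Length and the Number of Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual cascading bandit, an agent ranks $K$ of $N$ items described by $d$-dimensional features and sees feedback only up to the first click. For logistic clicks, Choi, Lee and Oh proved an upper bound of $\tilde O(K\bar p^{K-1}d\sqrt T)$ when $d\ge K$ and a lower bound of $\Omega(K\underline p^{K-1}d\sqrt T)$, where $\bar p$ and $\underline p$ are the largest and smallest no-click probabilities. We improve both. Let $m=\min\{K,N-K\}$, $n=N/m$ and $\Lambda=\min\{n,d\}\min\{\log_2 n,d\}$. We give a polynomial-time algorithm with regret
$$O\big(m\,\bar p^{K}\Lambda^{1/4}\sqrt{dT\log T}\big)$$
for all $N$, $K$ and $d$, with no additive term. When $2K\le N\le dK$, this is $\tilde O(K^{3/4}N^{1/4}\bar p^K\sqrt{dT})$. For features that may depend on the history, we prove a lower bound with the same $\bar p$. At long horizons the two bounds agree up to a universal constant when $n\ge d^3$, and up to $O((\log\min\{n,d\})^{1/4})$ otherwise.

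## 1 Introduction

Cascading bandits model a user who reads a ranked list from the top and leaves after one click. Kveton et al. [14] analyzed the problem without features, and Li et al. [16] added contexts. Later work removed the polynomial growth of the regret in the cascade length $K$ [5, 18, 19]. Choi, Lee and Oh [4] then showed that the regret eventually decreases in $K$, through the factor $K\bar p^{K-1}$.

Their result leaves two gaps. The upper and lower bounds have different bases, $\bar p$ and $\underline p$. The upper bound also ignores the number of items, while the lower bound uses exponentially many.

The number of items is known to matter when a single action is chosen. For Gaussian linear bandits with $N\le d$ history-dependent actions, Jin [13] recently proved that the minimax regret is $\tilde\Theta(N^{1/4}\sqrt{dT})$, and also treated $N>d$. Those algorithms take exponential time. For logistic rewards, Bae and Lee [3] obtain $\tilde O(\sqrt{dT}+d^{5/2})$, but need features that are independent of the history. Qin and Zhang [20] study lists with general function classes when every chosen item is observed. These results do not answer the following question:

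*How do the cascade length and the number of items jointly determine the regret?*

**Table 1:** Leading regret terms. The quantities $m$ and $\Lambda\le d^2$ are defined in (1), and $\Gamma$ in Theorem 5.5. The last row assumes $T\ge(Kd/\lVert\theta^*\rVert)^4$.

| Algorithm / Paper | Model | Bound | Time |
|---|---|---|---|
| UCB-CLB [4] | Logistic cascade, $d\ge K$ | $O(K\bar p^{K}d\sqrt T\log(KT))$ | Polynomial |
| Lower bound [4] | Logistic cascade | $\Omega(K\underline p^{K}d\sqrt T)$ | |
| Jin [13] | Gaussian linear, $K=1$ | $\tilde\Theta(\Lambda^{1/4}\sqrt{dT})$ | Exponential |
| AUDIT-CLB (**Theorem 5.4**) | Logistic cascade | $O(m\bar p^K\Lambda^{1/4}\sqrt{dT\log T})$ | Polynomial |
| Lower bound (**Theorem 5.5**) | Logistic cascade | $\Omega(m\bar p^K\Gamma^{1/4}\sqrt{dT\log T})$ | |

We make three contributions.

- **A smaller upper bound.** Theorem 5.4 implies the regret rate of [4, Theorem 5.6] without the condition $d\ge K$, and saves at least a factor $\sqrt{\log T}$. For polynomially many items it saves a further $d^{1/4}$ or more, up to logarithms.
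- **A polynomial-time estimator.** We use later clicks to audit predictions on earlier items. This takes the place of the exponential expert class of [13], and it handles the logistic link without a burn-in term.
- **A lower bound with $\bar p$.** Theorem 5.5 holds for every $N$, $K$ and value of $\|\theta^*\|\in(0,1]$. In particular, the long-horizon minimax regret over all $N$ is $\Theta(K\bar p^Kd\sqrt{T\log T})$, with universal constants.

## 2 Loose Dependence on Cascade Length and Number of Items

In the logistic model, $\bar p/\underline p=e^{\|\theta^*\|}$. The two bounds of [4] are therefore a factor $e^{K-1}$ apart when $\|\theta^*\|=1$, and the hard instance there has a parameter close to zero. We will see that $\bar p$ is the correct base at every norm.

The prefactor $Kd$ is not correct in general. Two cascades differ in at most $\min\{K,N-K\}$ items, so fewer mistakes are possible as $K$ approaches $N$. Also, a confidence ellipsoid controls the estimation error in every direction, although only the directions of the displayed items matter. Exploiting this is difficult because new items may be chosen to align with the current error.

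## 3 Preliminaries

### 3.1 Notation

We write $[N]=\{1,\dots,N\}$, $\|x\|_V=\sqrt{x^\top Vx}$ and $\sigma(z)=1/(1+e^{-z})$. The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide universal constants only. For $1\le K<N$, put
$$m=\min\{K,N-K\},\quad n=\frac Nm,\quad \bar n=\min\{n,d\},\quad \ell=\min\{\log_2n,d\},\quad \Lambda=\bar n\ell, \tag{1}$$
and $D=d\ln(e+T/d)$. Then $n\ge2$ and $1\le\ell\le\bar n\le2^\ell$.

### 3.2 Problem Setting

We use the protocol of [4]. In round $t$ the agent sees features $x_{t,1},\dots,x_{t,N}\in\mathbb R^d$ and selects an ordered list $C_t$ of $K$ distinct items. Item $i$ has score $s_{t,i}=x_{t,i}^\top\theta^*$ and attracts the user independently with probability $\sigma(s_{t,i})$. The agent observes the items up to the first attractive one and earns 1 if there is one.

The protocol does not restrict how features are generated. They may depend on $\theta^*$, on all earlier rounds and on private randomness of the environment.

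Let $p_t(C)=\prod_{i\in C}\sigma(-s_{t,i})$ be the no-click probability of $C$, and let $C_t^*$ contain the $K$ highest scores. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(p_t(C_t)-p_t(C_t^*)\big).$$

## 4 Algorithm

AUDIT-CLB explores only in the first position and learns only from that position. Section 4.1 describes the choice of cascade, Section 4.2 the audits, and Section 4.3 the parameter update. The tuning is
$$b=100\sqrt{\bar n/\ell},\quad A=10^{12},\quad v_0=Ab^2\ell,\quad \eta=\sqrt{\ell/b},\quad \lambda=\Lambda^{1/4}\sqrt{T/D},\quad \epsilon=\Lambda^{1/4}\sqrt{D/T}.$$

**Algorithm 1: AUDIT-CLB**

Start with $\theta_1=0$, $V_1=v_0I_d$ and no audits. For $t=1,\dots,T$:

1. Compute $w_{t,i}=\|x_{t,i}\|_{V_t^{-1}}$ and $U_{t,i}=x_{t,i}^\top\theta_t+\lambda w_{t,i}^2$.
2. Compute the law $q_t$ of the first item (Section 4.1).
3. Set $Q_t=\sum_iq_{t,i}x_{t,i}x_{t,i}^\top$, $V_{t+1}=V_t+Q_t$ and $P_t=bV_{t+1}^{-1}$.
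4. Open the audits of round $t$. In every audit, old or new, replace the probe $r$ by $(I_d+Q_tP_t)^{-1}r$.
5. Compute the forecasts (4).
6. Draw $i_t\sim q_t$, play its cascade, and observe the click indicator $y_t$ of $i_t$.
7. Update the audits and the parameter by (5).

### 4.1 Exploration in the First Position

Let $G_t$ contain the $K$ items of largest index $U_{t,i}$, and let $j_t$ be its member of smallest index. Define
$$\Delta_{t,i}=|U_{t,i}-U_{t,j_t}|,\qquad \omega_{t,i}=\frac{\epsilon}{\epsilon+\Delta_{t,i}}.$$
If $n\le d$, let $\mu_t$ be uniform on $[N]$. Otherwise let $\mu_t$ be the design of Lemma E.2(a) for the vectors $\sqrt{\omega_{t,i}}\,x_{t,i}$.

The law $q_t$ gives mass $\mu_{t,i}\omega_{t,i}/2$ to each item $i$. The remaining mass, at least $1/2$, is added to a member of $G_t$ of largest width $w_{t,i}$. The cascade starts with $i_t$ and continues with the other members of $G_t$, omitting $j_t$ if $i_t\notin G_t$. For either choice of $\mu_t$,
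$$\sum_{i\in\mathcal S}\omega_{t,i}(x_{t,i}^\top v)^2\le4m\bar n\|v\|_{Q_t}^2\qquad\text{for all }v\in\mathbb R^d,\ |\mathcal S|\le m. \tag{2}$$

The rule combines inverse gap weighting [1, 7, 21], its optimal-design version [25], and the promotion of the most uncertain item [5].

### 4.2 Auditing Earlier Items

An audit has a fixed weight $\pi$, a probe $r\in\mathbb R^d$ and a wealth $Z>0$. It bets on later residuals in the direction of its probe, and the probe shrinks as that direction is observed.

Each item has a set of directions $\mathcal A_{t,i}$. If $\log_2n\le d$, it is $\{\pm x_{t,i}/w_{t,i}\}$, with $0/0=0$. Otherwise it is $V_t^{1/2}\mathcal N$, where
$$\mathcal N=\{z/\|z\|:z\in\mathbb Z^d,\ 0<\|z\|\le\tfrac32\sqrt d\}.$$
The unit cubes centered at these integer points lie in a ball of radius $2\sqrt d$, so $|\mathcal N|\le(8\pi e)^{d/2}\le9^d$. Rounding $\sqrt d\,v$ shows that every unit vector $v$ is within $30^\circ$ of $\mathcal N$. Hence, in both cases,
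$$|\mathcal A_{t,i}|\le9^\ell,\qquad \max_{a\in\mathcal A_{t,i}}\|a\|_{V_t^{-1}}\le1,\qquad |x_{t,i}^\top v|\le2w_{t,i}\max_{a\in\mathcal A_{t,i}}a^\top v\quad\text{for all }v. \tag{3}$$

In round $t$ we open one audit for each $i$ and each $a\in\mathcal A_{t,i}$. It has probe $a$, wealth 1 and weight $\pi_{t,i}/|\mathcal A_{t,i}|$, where
$$\pi_{t,i}=\frac Ab\Big(q_{t,i}w_{t,i}^2+\frac D{NT}\Big).$$

### 4.3 Online Parameter Estimation

The audits shift the predicted scores. With clipping to $[-1,1]$, set
$$k_{t,i}=\eta\,x_{t,i}^\top P_t\sum_{\text{audits}}\pi Zr,\qquad \hat s_{t,i}=\operatorname{clip}(x_{t,i}^\top\theta_t+k_{t,i}),\qquad f_{t,i}=\hat s_{t,i}-x_{t,i}^\top\theta_t. \tag{4}$$
After observing $y_t$, form the residual $\rho_t=(y_t-\sigma(\hat s_{t,i_t}))/\sigma'(\hat s_{t,i_t})$ and update
$$Z\leftarrow Z\big(1+\eta\rho_t\,x_{t,i_t}^\top P_tr\big),\qquad \theta_{t+1}=\theta_t+P_t\Big(\sum_iq_{t,i}f_{t,i}x_{t,i}+\frac2b\rho_tx_{t,i_t}\Big). \tag{5}$$

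Choosing forecasts to limit the wealth of a bettor is the idea of defensive forecasting [24]. The last term in (5) is an online Newton step [10]. The probes resemble the predictable debiasing weights of [6].

**Remark 1 (Comparison to Jin [13]).** Jin aggregates exponentially many sequences of possible corrections to an estimator. We keep one estimator. When $\log_2n\le d$, the audits cost $O(NTd^2)$ operations per round. Otherwise $9^d\le N^4$, so the cost is still polynomial in $N$, $d$ and $T$.

## 5 Regret Analysis

### 5.1 Regularity Condition

We use the same normalization as [4].

**Assumption 5.1.** $\|x_{t,i}\|\le1$ for all $t,i$, and $\|\theta^*\|\le1$.

**Definition 5.2.** $\bar p=\sup_{\|x\|\le1}\sigma(-x^\top\theta^*)=\sigma(\|\theta^*\|)$ and $\underline p=\inf_{\|x\|\le1}\sigma(-x^\top\theta^*)=1-\bar p$.

Under this assumption, the curvature parameter $\kappa$ of [4] can be taken to be $\sigma'(1)$. Moreover $K\bar p^{K-1}\le1/(1-\bar p)\le1+e$, so their factor $\min\{K\bar p^{K-1},1\}$ is $\Theta(K\bar p^K)$.

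### 5.2 Error Decomposition

The following result replaces the confidence set. It splits the error into a part that is small on the displayed items and a part that is small in mean square.

**Proposition 5.3.** Under Assumption 5.1, there are $\xi_t,\zeta_t\in\mathbb R^d$ and $\nu_{t,i}\ge0$, determined before $i_t$ is drawn, such that $\theta^*-\theta_t=\xi_t+\zeta_t$, $|x_{t,i}^\top\xi_t|\le w_{t,i}\nu_{t,i}$, and
$$\mathbb E\sum_{t=1}^T\max_{|\mathcal S|\le m}\sum_{i\in\mathcal S}\nu_{t,i}^2\lesssim mb\ell T,\qquad \mathbb E\sum_{t=1}^T\|\zeta_t\|_{Q_t}^2\lesssim\frac Db.$$

Ordinary online regression has cumulative squared error $O(D)$. Allowing about $\sqrt{b\ell}$ widths of error thus reduces the remainder by a factor $b$. The proof is in Appendix B.

### 5.3 Regret Upper Bound

**Theorem 5.4 (Regret of AUDIT-CLB).** Under Assumption 5.1, for all $d,T\ge1$ and $1\le K<N$,
$$\mathcal R(T)\lesssim m\,\bar p^K\Lambda^{1/4}\sqrt{dT\ln(e+T/d)}.$$

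**Discussion of Theorem 5.4.** Since $m\le K$ and $\Lambda\le d^2$, the bound is always $O(K\bar p^Kd\sqrt{T\log(e+T)})$. Its prefactor $m\Lambda^{1/4}\sqrt d$, which replaces $Kd$, has three regimes:

| Range of $n=N/m$ | Prefactor |
|---|---|
| $n\le d$ | $m^{3/4}(N\log_2n)^{1/4}\sqrt d$ |
| $d<n\le2^d$ | $m\,d^{3/4}(\log_2n)^{1/4}$ |
| $n>2^d$ | $md$ |

In the first regime with $N$ fixed, the cascade length enters as $K^{3/4}\bar p^K$ up to $K=N/2$ and as $(N-K)^{3/4}\bar p^K$ afterwards, apart from the logarithm. The latter is a contextual counterpart of the factor $N-K$ in [14]. The proof is in Appendix C.

### 5.4 Regret Lower Bound

**Theorem 5.5 (Regret lower bound).** Let $d\ge4$, $1\le K<N$, $S\in(0,1]$ and $T\ge T_0:=(Kd/S)^2$. Put $\Gamma=\bar n$ if $n<d^3$ and $\Gamma=\Lambda$ otherwise. For every policy there is an environment satisfying Assumption 5.1, with $\|\theta^*\|=S$, in which
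$$\mathcal R(T)\gtrsim m\,\bar p^K\Gamma^{1/4}\sqrt{dT\ln(eT/T_0)}.$$

The proof is in Appendix D. For $T\ge T_0^2$, the logarithms in both theorems are $\Theta(\log T)$. For $n<d^3$, we have $\Lambda/\Gamma=\ell\le3\log_2\bar n$. This proves the following.

**Corollary 5.6.** Let $d\ge4$ and $T\ge T_0^2$. If $n\ge d^3$, the minimax regret over environments with $\|\theta^*\|=S$ is
$$\Theta\Big(m\,\bar p^K\,d^{3/4}\min\{\log n,d\}^{1/4}\sqrt{T\log T}\Big).$$
If $n<d^3$, Theorem 5.4 is optimal within a factor $O((\log\bar n)^{1/4})$. In particular, for $N/4\le K\le3N/4$ the minimax regret is $\Theta(K\bar p^K\sqrt{dT\log T})$.

**Remark 2 (Comparison to Jin [13] and Li et al. [17]).** Our construction builds on Jin's, which repeatedly hides a vector correlated with the error of a Gaussian posterior. We add a reduction from logistic clicks to Gaussian observations and an embedding that produces $m\bar p^K$. A determinant budget gives the factor $\sqrt{\log T}$, which Li et al. found for oblivious linear bandits. Lemma D.1(b) avoids the loss of $(\log d)^{1/4}$ in Jin's bound for large action sets.

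## 6 Conclusion

The exponential factor in the minimax regret of contextual cascading bandits is $\bar p^K$. Its prefactor depends on $K$ and $N$ through $m$ and $N/m$, and has order $Kd$ only when there are exponentially many items. A polynomial-time algorithm attains the long-horizon rate within a fourth root of a logarithm, and within a constant when $N/m$ is bounded or at least $d^3$.

## A Notations

Let $\mathbb E_t$ condition on everything that precedes the draw of $i_t$, including the current features. Steps 1–5 of round $t$ are determined by this information. For $u,u'\in\mathbb R^N$ and $v\in\mathbb R^d$, write
$$\langle u,u'\rangle_t=\sum_iq_{t,i}u_iu_i',\qquad X_tv=(x_{t,i}^\top v)_{i\in[N]},\qquad X_t^*u=\sum_iq_{t,i}u_ix_{t,i}.$$
Then $Q_t=X_t^*X_t$ and $\|X_t^*u\|\le\|u\|_t$. For a random sequence $u=(u_t)$, put $\|u\|_\star^2=\mathbb E\sum_t\|u_t\|_t^2$. The horizon is finite, so all variables in Appendices B and C are bounded.

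Since $V_{t+1}\preceq2V_t$ and $\operatorname{tr}(V_{t+1}^{-1}Q_t)\le\ln\det V_{t+1}-\ln\det V_t$, we have
$$\sum_t\|w_t\|_t^2=\sum_t\operatorname{tr}(V_t^{-1}Q_t)\le2D. \tag{6}$$
Also $w_{t,i}\le v_0^{-1/2}$ and $P_t\preceq(b/v_0)I_d\preceq0.01I_d$.

Let $e_t=\theta^*-\theta_t$ and $\delta_t=s_t-\hat s_t$, so that $X_te_t=\delta_t+f_t$. The mean residual at item $i$ is
$$\bar\rho_{t,i}=\frac{\sigma(s_{t,i})-\sigma(\hat s_{t,i})}{\sigma'(\hat s_{t,i})}=:\delta_{t,i}+\beta_{t,i}.$$
On $[-1,1]$ we have $\sigma\in[\frac14,\frac34]$, $\sigma'\in[0.196,0.25]$ and $|\sigma''|\le0.1$. The mean value theorem and Taylor's theorem give
$$|\rho_t|\le4,\qquad|\delta_{t,i}|\le2,\qquad|\beta_{t,i}|\le\min\{0.28|\delta_{t,i}|,\ \delta_{t,i}^2\}. \tag{7}$$

## B Error Decomposition

Define $\xi_t$ backwards in time by $\xi_{T+1}=0$ and
$$(I_d+P_tQ_t)\,\xi_t=\mathbb E_t\xi_{t+1}+P_tX_t^*\bar\rho_t, \tag{8}$$
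and put $\zeta_t=e_t-\xi_t$. The matrix in (8) is invertible because $P_tQ_t$ has nonnegative eigenvalues. The algorithm never computes these vectors.

Let $\bar Z_{t,i}$ be the $\mathbb E_t$-expectation of the average final wealth of the audits opened for item $i$ in round $t$.

**Lemma B.1.** All wealths are positive, and $|x_{t,i}^\top\xi_t|\le w_{t,i}\nu_{t,i}$ for
$$\nu_{t,i}=25\sqrt{b\ell}\,\Big(1+e^{-\ell}\sqrt{\bar Z_{t,i}}\Big).$$

*Proof.* Fix an audit opened for item $i$ in round $t_0$ with direction $a$. Let $r_t$ be its probe after step 4 of round $t$, and set $r_{t_0-1}=a$. Put $\alpha_t=X_tP_tr_t$ and $P_0=bV_1^{-1}$. From $r_{t-1}=r_t+Q_tP_tr_t$ and $P_{t-1}\succeq P_t$,
$$\|r_{t-1}\|_{P_{t-1}}^2\ge\|r_t\|_{P_t}^2+2\|\alpha_t\|_t^2.$$
By (3), the initial value is at most $b$. Therefore $\sum_t\|\alpha_t\|_t^2\le b/2$, and every coordinate of $\alpha_t$ is at most $b/\sqrt{v_0}$ in absolute value. In particular $|\eta\rho_t\alpha_{t,i_t}|\le1/2$, so the wealth stays positive.

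Multiplying (8) by $r_t^\top$ gives $r_{t-1}^\top\xi_t=\mathbb E_t[r_t^\top\xi_{t+1}+\rho_t\alpha_{t,i_t}]$. Hence
$$a^\top\xi_{t_0}=\mathbb E_{t_0}\sum_{t\ge t_0}\rho_t\alpha_{t,i_t}.$$
Let $Z$ be the final wealth. By Jensen's inequality and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\ln\mathbb E_{t_0}Z\ge\eta\,a^\top\xi_{t_0}-16\eta^2\cdot\frac b2=\eta\,a^\top\xi_{t_0}-8\ell.$$
Now $\mathbb E_{t_0}Z\le9^\ell\bar Z_{t_0,i}$, and $\ln z\le2\ell+2e^{-\ell}\sqrt z$ for all $z>0$. Thus
$$a^\top\xi_{t_0}\le\sqrt{b/\ell}\,\Big(12.2\,\ell+2e^{-\ell}\sqrt{\bar Z_{t_0,i}}\Big).$$
The last inequality in (3) completes the proof. ∎

Let $\Phi_t=\|e_t\|_{V_t}^2/(2b)$, and let $\Psi_t$ be the sum of $\pi Z$ over the audits present at the start of round $t$. Define
$$B=\|\beta\|_\star,\qquad J^2=\mathbb E\Phi_{T+1}+\mathbb E\Psi_{T+1}+\frac{\|\delta\|_\star^2}{2b},\qquad E^2=\frac{v_0/2+(128+3A)D}{b}.$$
Since $v_0=10^4A\bar n\lesssim d$, we have $E^2\lesssim D/b$.

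**Lemma B.2.** $J\le0.53B+E$ and $\|f\|_\star\le1.12B+2E$.

*Proof.* Put $h_t=X_t^*f_t+\frac2b\rho_tx_{t,i_t}$, so that $e_{t+1}=e_t-P_th_t$. Expanding the square,
$$\Phi_{t+1}=\Phi_t+\frac1{2b}\|\delta_t+f_t\|_t^2-e_t^\top h_t+\frac12\|h_t\|_{P_t}^2.$$
Here
$$\mathbb E_t[e_t^\top h_t]=\Big\langle\delta_t+f_t,\ f_t+\frac2b\bar\rho_t\Big\rangle_t,\qquad \frac12\mathbb E_t\|h_t\|_{P_t}^2\le0.01\|f_t\|_t^2+\frac{64}b\|w_t\|_t^2.$$
In each coordinate, (7) gives
$$\tfrac12(\delta+f)^2-2(\delta+f)\bar\rho\le-0.94\delta^2+3.56|\delta f|+0.5f^2\le8f^2-\tfrac12\delta^2.$$
As $b\ge100$, it follows that
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-\langle f_t,\delta_t\rangle_t-0.9\|f_t\|_t^2-\frac{\|\delta_t\|_t^2}{2b}+\frac{64}b\|w_t\|_t^2. \tag{9}$$

By (4) and (5), $\mathbb E_t\Psi_{t+1}-\Psi_t=\sum_i\pi_{t,i}+\langle k_t,\bar\rho_t\rangle_t$. If $k_{t,i}>f_{t,i}$, then $\hat s_{t,i}=1$ and so $\bar\rho_{t,i}\le0$. If $k_{t,i}<f_{t,i}$, then $\hat s_{t,i}=-1$ and so $\bar\rho_{t,i}\ge0$. Hence
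$$\mathbb E_t\Psi_{t+1}-\Psi_t\le\sum_i\pi_{t,i}+\langle f_t,\delta_t\rangle_t+\langle f_t,\beta_t\rangle_t. \tag{10}$$

The terms $\langle f_t,\delta_t\rangle_t$ cancel when we add (9) and (10). Sum over $t$, using (6), $\Phi_1\le v_0/(2b)$, $\Psi_1=0$ and $\sum_{t,i}\pi_{t,i}\le3AD/b$. This gives
$$J^2+0.9\|f\|_\star^2\le B\|f\|_\star+E^2.$$
Dropping $J^2$ and solving the quadratic bounds $\|f\|_\star$. Maximizing over $\|f\|_\star$ gives $J^2\le B^2/3.6+E^2$. ∎

The next proof is a backward version of the energy argument for the least-mean-squares filter [9].

**Lemma B.3.** $\|\delta-X\xi\|_\star\le3B+O(E)$.

*Proof.* Put $u_t=f_t-\beta_t/2+\bar\rho_t/b$. By (5) and (8),
$$\mathbb E_te_{t+1}=e_t-P_tX_t^*\Big(f_t+\frac2b\bar\rho_t\Big),\qquad \mathbb E_t\xi_{t+1}=\xi_t-P_tX_t^*(\bar\rho_t-X_t\xi_t).$$
Subtract, and substitute $X_t\xi_t=\delta_t+f_t-X_t\zeta_t$, to get
$$\mathbb E_t\zeta_{t+1}=\zeta_t+P_tX_t^*(X_t\zeta_t-2u_t).$$
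Take squared $P_t^{-1}$-norms and drop the square of the last term. Jensen's inequality and $V_{t+1}\succeq V_t$ yield
$$\|X_t\zeta_t-u_t\|_t^2-\|u_t\|_t^2\le\frac1{2b}\Big(\mathbb E_t\|\zeta_{t+1}\|_{V_{t+1}}^2-\|\zeta_t\|_{V_t}^2\Big).$$
Since $\zeta_{T+1}=e_{T+1}$, summation gives $\|X\zeta-u\|_\star\le\|u\|_\star+J$.

By (7) and Lemma B.2,
$$\|\bar\rho\|_\star/b\le1.28\sqrt{2/b}\,J\le0.1B+E,\qquad\|u\|_\star\le1.72B+O(E).$$
Finally, $\delta-X\xi=X\zeta-f=(X\zeta-u)-\beta/2+\bar\rho/b$. Its norm is at most $(1.72+0.53+0.5+0.1)B+O(E)$. ∎

**Proof of Proposition 5.3.** We first show that $B\lesssim E$. Fix a coordinate and write $\chi=x_{t,i}^\top\xi_t$. If $|\chi|\le|\delta|/15$, then (7) gives $|\beta|\le0.3|\delta-\chi|$. Otherwise $|\beta|\le\delta^2\le15|\delta\chi|$. With Lemma B.3,
$$B\le0.9B+15\|\delta\cdot X\xi\|_\star+O(E), \tag{11}$$
where the product is taken coordinatewise.

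The weights $\pi_{t,i}$ are known before $i_t$ is drawn, so
$$\mathbb E\sum_{t,i}\pi_{t,i}\bar Z_{t,i}=\mathbb E\Psi_{T+1}\le J^2. \tag{12}$$
In particular, $\mathbb E\sum_{t,i}q_{t,i}w_{t,i}^2\bar Z_{t,i}\le bJ^2/A$. Lemma B.1 and $|\delta_{t,i}|\le2$ now give
$$\|\delta\cdot X\xi\|_\star\le25\sqrt{b\ell}\Big(\sqrt{2b/v_0}+2e^{-\ell}\sqrt{b/A}\Big)J\le\frac{25\cdot202}{\sqrt A}\,J.$$
The last step uses $b^2\ell=10^4\bar n\le10^4e^{2\ell}$. By Lemma B.2, inequality (11) becomes $B\le0.95B+O(E)$.

Thus $B$, $J$ and $\|f\|_\star$ are all $O(E)$. The second bound of the proposition follows from
$$\|X\zeta\|_\star\le\|\delta-X\xi\|_\star+\|f\|_\star\lesssim E.$$

For the first bound, let $|\mathcal S|\le m$. Then
$$e^{-2\ell}\sum_{i\in\mathcal S}\bar Z_{t,i}\le\frac mN\sum_{i=1}^N\bar Z_{t,i}.$$
If $\log_2n\le d$, this holds because $e^{-2\ell}\le1/n$. Otherwise it holds because $\bar Z_{t,i}$ does not depend on $i$. By (12), $\frac1N\mathbb E\sum_{t,i}\bar Z_{t,i}\le bTJ^2/(AD)\lesssim T$. The definition of $\nu_{t,i}$ finishes the proof. ∎

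## C Regret Upper Bound of AUDIT-CLB

**Proof of Theorem 5.4.** Let $g_t(C)=\sum_{i\in C_t^*}s_{t,i}-\sum_{i\in C}s_{t,i}$. By Lemma E.1, it suffices to prove $\mathbb E\sum_tg_t(C_t)\lesssim m\Lambda^{1/4}\sqrt{DT}$.

Fix a round and omit its index. Define
$$h_i=\epsilon+\frac{\nu_i^2}{4\lambda}+\frac{\omega_i(x_i^\top\zeta)^2}{4\epsilon},\qquad H=\max_{|\mathcal S|\le m}\sum_{i\in\mathcal S}h_i.$$
The AM–GM inequality and $\epsilon/\omega_i=\epsilon+\Delta_i$ give
$$|s_i-x_i^\top\theta|\le w_i\nu_i+|x_i^\top\zeta|\le\lambda w_i^2+\Delta_i+h_i.$$
We have $U_i=U_j+\Delta_i$ on $G$ and $U_i=U_j-\Delta_i$ outside $G$. Consequently,
$$\begin{aligned}
s_i&\le U_j+h_i&&\text{if }i\notin G\text{ or }i=j,\\
s_i&\ge U_j-h_i-2\lambda w_i^2&&\text{if }i\in G,\\
s_i&\ge U_j-h_i-2\lambda w_i^2-2\Delta_i&&\text{if }i\notin G.
\end{aligned}$$

The sets $C^*\setminus G$ and $G\setminus C^*$ have the same size, which is at most $m$. The widest member of $G$ has mass at least $1/2$ under $q$. Hence
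$$g(G)\le2H+2m\lambda\max_{i\in G}w_i^2\le2H+4m\lambda\|w\|_t^2.$$

Replacing $j$ by an item $i\notin G$ adds $s_j-s_i\le2H+2\lambda w_i^2+2\Delta_i$. Since $\omega_i\Delta_i\le\epsilon$, we have $\sum_{i\notin G}2q_i\Delta_i\le\epsilon\le H$. Therefore
$$\mathbb E_tg_t(C_t)\le5H+6m\lambda\|w_t\|_t^2.$$

Sum over $t$ and apply (2), (6) and Proposition 5.3:
$$\mathbb E\sum_tg_t(C_t)\lesssim m\Big(\epsilon T+\frac{b\ell T}\lambda+\frac{\bar nD}{b\epsilon}+\lambda D\Big).$$
Since $b\ell=100\sqrt\Lambda$ and $\bar n/b=\sqrt\Lambda/100$, each term in parentheses is $O(\Lambda^{1/4}\sqrt{DT})$. ∎

## D Regret Lower Bound

The symbols introduced in this appendix are independent of those used for the algorithm.

### D.1 A Testing Lemma

**Lemma D.1.** Let $z_1,\dots,z_a$ be independent $N(0,I_r)$ vectors, and let $k^*$ be an independent uniform element of $[a]$. An observer sees the vectors and takes a bounded number of adaptive measurements $h_l^\top z_{k^*}+g_l$. The $g_l$ are independent standard normals, and $\sum_l\|h_l\|^2\le W$ almost surely. Any guess $\hat k$ satisfies $\mathbb P(\hat k=k^*)\le0.6$ in each of these cases:

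(a) $2\le a\le r$ and $W\le a/(100r)$;

(b) $a\ge r^3$, $W\le(\ln a)/100$, and $r$ exceeds a universal constant.

*Proof.* Condition on the vectors and on the observer's random seed. Let $\mathbb P_z$ be the law of the measurements when the hidden vector is $z$.

(a) Let $Z$ have columns $z_k$. The chain rule gives
$$\frac1a\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_{z_k})=\frac1{2a}\mathbb E_0\sum_l\|Z^\top h_l\|^2\le\frac{W\|Z\|_{\rm op}^2}{2a}.$$
By Pinsker's and Jensen's inequalities, the conditional success probability is at most $1/a+\|Z\|_{\rm op}\sqrt{W/(4a)}$. By Lemma E.2(b), its mean is at most $1/2+\sqrt{Wr/a}\le0.6$.

(b) Let $\gamma=N(0,I_r)$ and $\mathbb P_\gamma=\int\mathbb P_z\,\gamma(dz)$. For a given transcript, let $\varphi(z)=d\mathbb P_z/d\mathbb P_\gamma$. This is the density, with respect to $\gamma$, of a Gaussian posterior with precision $I_r+\sum_lh_lh_l^\top$. The entropy formula for mutual information gives
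$$\mathbb E_\gamma\int\varphi\ln\varphi\,d\gamma=\frac12\mathbb E_\gamma\ln\det\Big(I_r+\sum_lh_lh_l^\top\Big)\le\frac W2.$$
Put $M=a^{1/12}$. Since $\varphi\ln\varphi\ge-1$,
$$\mathbb E_\gamma\int\min\{\varphi,M\}\,d\gamma\ge1-\mathbb E_\gamma\int_{\varphi>M}\varphi\,d\gamma\ge1-\frac{W/2+1}{\ln M}.$$

Let $\Delta$ be the largest discrepancy between $\gamma$ and the empirical law of $z_1,\dots,z_a$, over sets on which a polynomial of degree at most two is positive. Each set $\{\varphi>y\}$ has this form. Integrating over $y\in(0,M)$ shows that the conditional error probability is
$$\mathbb E_\gamma\Big[\frac1a\sum_{k\ne\hat k}\varphi(z_k)\Big]\ge1-\frac{W/2+1}{\ln M}-M\Delta-\frac Ma.$$
By Lemma E.2(c), $\mathbb E\Delta\lesssim r/\sqrt a\le a^{-1/6}$. The success probability is thus at most $0.06+12/\ln a+O(a^{-1/12})$, which is below $0.6$ for large $r$. ∎

### D.2 Adversarial Construction

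Assume first that $d\ge d_0$, a large universal constant. Smaller dimensions are treated at the end of D.3.

**Parameters.** Put $r=\lfloor d/2\rfloor-1$ and $L=1+\frac12\ln(T/T_0)$.

- If $n<d^3$, let $a=\min\{\lfloor n\rfloor,r\}$ and $\Gamma_0=a$.
- Otherwise let $a=\lfloor\min\{n,e^{r/1280^2}\}\rfloor$ and $\Gamma_0=r\ln a$. Here $a\ge r^3$.

In both cases $\Gamma_0\gtrsim\Gamma$. Set $b=320\sqrt{\Gamma_0}$, so that $320\ln a\le b\le r/4$. For a small universal constant $c>0$, define
$$\rho^2=\frac br,\qquad J=\Big\lfloor\frac{rL}{4b}\Big\rfloor\ge\frac{rL}{8b},\qquad\tau=\Big\lfloor\frac TJ\Big\rfloor,\qquad\epsilon^2=\frac{crL}T.$$
We use $J$ episodes of $\tau$ rounds each. Since $T\ge d^2L\ge J$, they cover at least $T/2$ rounds.

**Items.** Split the items into $a$ types with at least $m$ items each. If $K\le N/2$, call the items in the played cascade *designated* and put $\varsigma=1$. Otherwise call the omitted items designated and put $\varsigma=-1$. Each round has exactly $m$ designated items.

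**Scores.** Draw $\vartheta\sim N(0,I_{2r})$. Every feature will have the form $(-\sqrt{1-1/K},\,x',\,0)$, with $x'\in\mathbb R^{2r}$ and $\|x'\|^2\le1/K$. Give it the score
$$-S(1-1/K)+S\,x'^\top\vartheta/\sqrt{40rK}.$$
The event $\mathcal E=\{\|\vartheta\|^2\le40r\}$ has probability at least $0.95$. On $\mathcal E$, the scores come from
$$\theta^*=S\Big(\sqrt{1-1/K},\ \ \vartheta/\sqrt{40rK},\ \ \sqrt{(1-\|\vartheta\|^2/(40r))/K}\Big),$$
padded with zeros. This vector has norm exactly $S$, and all scores lie in $[-S,-S+2S/K]$. Because $z\mapsto\ln\sigma(-z)$ is 1-Lipschitz,
$$p_t(C_t^*)\ge e^{-2}\bar p^K\qquad\text{on }\mathcal E. \tag{13}$$

**Clicks.** By Lemma E.2(d), the click on an examined item with score $s$ can be generated as $\mathbf 1\{Y>0\}$, where $Y=s+\omega^{-1/2}g$ and $(\omega,g)$ is drawn afresh. Holmes and Held [11] use this augmentation for posterior sampling. We call $\omega$ the precision of the observation and write $\bar\omega=\mathbb E\omega$.

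The *record* consists of the policy's seed, all pairs $(\omega,Y)$, and the vectors and hidden types of completed episodes.

**Episodes.** Suppose that, given the record at the start of an episode, $\vartheta\sim N(\mu,\Sigma)$ with $\Sigma\preceq I$. Call the episode *active* if $\ln\det\Sigma^{-1}\le rL$. In inactive episodes and leftover rounds, set $x'=0$ for all items.

In an active episode, at most $r-1$ eigenvalues of $\Sigma^{-1}$ exceed $e^L$. The span of the other eigenvectors meets $\mu^\perp$ in dimension at least $r$. We can therefore choose $B\in\mathbb R^{2r\times r}$ with
$$B^\top\mu=0,\qquad B^\top\Sigma B=I_r,\qquad\|B\|_{\rm op}^2\le e^L.$$
Given the record, $u=B^\top\vartheta$ is standard normal.

Draw a uniform hidden type $k^*$. Set $z_{k^*}=\rho u+\sqrt{1-\rho^2}\,g'$, where $g'$ and the other $z_k$ are fresh $N(0,I_r)$ vectors. Put $v_k=z_k/\|z_k\|$. Throughout the episode, type $k$ receives
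$$x'=\varsigma\epsilon\sqrt{40rK}\,Bv_k/S,$$
so its score is $-S(1-1/K)+\varsigma\epsilon v_k^\top u$. Since $Le^L\le e^{2L-1}=eT/T_0$, we have $\|x'\|^2\le10ec/K\le1/K$, as required.

Once $k^*$ is added to the record, the only new likelihood factors involving $\vartheta$ are the Gaussian densities of $z_{k^*}$ and of the variables $Y$. The posterior is therefore Gaussian again. Its precision increases by $BMB^\top$, where
$$M=\frac{\rho^2}{1-\rho^2}I_r+\epsilon^2\sum_l\omega_lv_{k_l}v_{k_l}^\top$$
and $k_l$ is the type of the $l$-th examined item. Thus $\ln\det\Sigma^{-1}$ increases by
$$\ln\det(I_r+M)\le2b+\epsilon^2\sum_l\omega_l. \tag{14}$$

**Admissibility.** For each fixed $\vartheta\in\mathcal E$, this is an environment of Section 3.2. After seeing a click or a skip, the environment draws $(\omega,Y)$ from its conditional law given that outcome and the score. This reproduces the joint distribution above, and neither $\mu$ nor $\Sigma$ requires the policy's seed.

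### D.3 Main Proof of Theorem 5.5

Fix a round in an episode, and let $\hat k$ be the type of a uniformly chosen designated item. We exclude five events.

1. The event $\mathcal E$ fails. This has probability at most $0.05$.

2. The event $\mathcal E$ holds, but the total precision over all rounds exceeds $80\bar\omega T$. On $\mathcal E$, each examined item is clicked with probability at least $1/4$. Whether a position is examined is independent of its own $\omega$, so a round has expected precision at most $4\bar\omega$. Markov's inequality bounds the probability by $0.05$. Outside events 1 and 2, (14) gives $\ln\det\Sigma^{-1}\le rL/2+80\bar\omega crL\le rL$ throughout, so every episode is active.

3. The event $\mathcal E$ holds, but the precision in this episode exceeds $80\bar\omega\tau$. The same argument gives probability at most $0.05$.

4. The episode is active, but $(v_{k^*}-v_k)^\top u<\sqrt b/4$ for some $k\ne k^*$. Given the initial record, $\xi=u-\rho z_{k^*}$ is $N(0,(1-\rho^2)I_r)$ and is independent of $(z_1,\dots,z_a,k^*)$. We have $v_{k^*}^\top u=\rho\|z_{k^*}\|+v_{k^*}^\top\xi$, while $v_k^\top u$ is standard normal for $k\ne k^*$. For large $d_0$, the probability is at most
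$$\mathbb P\big(\|z_{k^*}\|<\tfrac34\sqrt r\big)+ae^{-b/32}\le0.05.$$

5. The episode is active, its precision is at most $80\bar\omega\tau$, and $\hat k=k^*$. Given the initial record, the $z_k$ are independent standard normals and are independent of $k^*$. The observer of Lemma D.1 can simulate the episode by drawing $\xi$ and the precisions itself and measuring with $h_l=\varsigma\epsilon\rho\sqrt{\omega_l}\,v_{k_l}$. It stops before the precision would exceed $80\bar\omega\tau$. For small $c$,
$$\sum_l\|h_l\|^2\le80\bar\omega\tau\epsilon^2\rho^2\le\frac{640\bar\omega cb^2}r\le\frac{\Gamma_0}{100r}.$$
Lemma D.1 bounds the probability by $0.6$.

With probability at least $0.2$, none of these events occurs. Compare the played cascade with one whose designated items all have type $k^*$. In an active episode outside event 4, each designated item of another type loses at least $\epsilon\sqrt b/4$ in score. Since $g_t\ge0$ always,
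$$\mathbb E[g_t(C_t)\mathbf 1_{\mathcal E}]\ge0.05\,m\epsilon\sqrt b.$$

Sum over the $J\tau\ge T/2$ rounds and apply (13) and Lemma E.1. The expected regret on $\mathcal E$ is at least a constant times
$$m\bar p^KT\epsilon\sqrt b\gtrsim m\bar p^K\Gamma^{1/4}\sqrt{dTL}.$$
Some fixed $\vartheta\in\mathcal E$ has at least this regret, and $L\ge\frac12\ln(eT/T_0)$.

**The case $4\le d<d_0$.** Use the same construction with $r=1$, $a=2$, $v_1=1$, $v_2=-1$ and $J=\lceil L\rceil$. Draw no vectors $z_k$. Let $k^*$ be the type with $v_{k^*}u>0$, and never add it to the record. Then (14) holds without the term $2b$, and events 1–3 are unchanged.

In event 4, use the margin $0.1$. The gap $2|u|$ is smaller than this with probability at most $0.05$. In event 5, condition on $|u|$. The stopped observations under the two signs have KL divergence at most $160\bar\omega cu^2$. By Pinsker's inequality, the success probability is at most $0.6$ for small $c$.

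The regret is therefore $\Omega(m\bar p^K\sqrt{TL})$. This suffices because $\Gamma^{1/4}\sqrt d\le d_0$. ∎

## E Auxiliary Lemmas

**Lemma E.1.** Under Assumption 5.1, every cascade $C$ satisfies
$$\tfrac14\,p_t(C_t^*)\,g_t(C)\le p_t(C)-p_t(C_t^*)\le\bar p^Kg_t(C).$$

*Proof.* Pair the items of $C_t^*\setminus C$ with those of $C\setminus C_t^*$. In each pair, the first score is at least the second. The derivative of $-\ln\sigma(-z)$ lies in $[1/4,1]$ on $[-1,1]$. Hence $h=\ln(p_t(C)/p_t(C_t^*))$ lies in $[g_t(C)/4,g_t(C)]$. Now use $p_t(C_t^*)h\le p_t(C)-p_t(C_t^*)\le p_t(C)h$ and $p_t(C)\le\bar p^K$. ∎

**Lemma E.2 (Known results).**

(a) [12; 15, Chapter 21] Given $y_1,\dots,y_N\in\mathbb R^d$, one can compute in polynomial time a distribution $\mu$ such that $(y_i^\top v)^2\le2d\sum_j\mu_j(y_j^\top v)^2$ for all $i$ and $v$.

(b) [23, Theorem 7.3.1] An $r\times a$ matrix of independent standard normals has expected operator norm at most $\sqrt r+\sqrt a$.

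(c) [8; 23, Theorem 8.3.23] The positivity sets of a $k$-dimensional vector space of functions have VC dimension at most $k$. For $a$ independent samples, the expected largest discrepancy between their empirical and true probabilities is $O(\sqrt{k/a})$.

(d) [2, 22] Let $g$ be standard normal, and let $R$ be independent with the Kolmogorov law
$$\mathbb P(R\le x)=\frac{\sqrt{2\pi}}x\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8x^2)}.$$
Then $2Rg$ has distribution function $\sigma$. By the displayed formula, $\omega=(2R)^{-2}$ has finite mean.

## F Limitations

A factor $(\log\bar n)^{1/4}$ remains between the bounds when $n<d^3$. The lower bound requires $T\ge T_0$ and uses history-dependent features, so it does not determine the rate for features fixed in advance.

The absorption step (11) uses the unit norms of Assumption 5.1 quantitatively, and we make no claim for larger norms. AUDIT-CLB needs to know $T$, and its cost per round grows linearly with $t$, unlike that of UCB-CLB. Its constants are very large, and we have not evaluated it experimentally.
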